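# The cost of stopping a convex bundle method: dimension-free bounds for two optimality tests

Claude

*Autonomous unpublished manuscript*

**Abstract** A bundle method stops when its aggregate subgradient has norm at most $\delta$ and a linearization gap is at most $\varepsilon$. Classically the gap is measured at the stability center; in the theory of inexact oracles it is measured at the origin. We show that the two tests have different costs. Consider $L$-Lipschitz convex functions with initial optimality gap at most $\Delta$, in unrestricted dimension, with $\varepsilon/\Delta$ and $\delta/L$ below absolute constants. The classical test takes $\Theta\big((L/\delta)^2\ln^2(\Delta/\varepsilon)\big)$ oracle calls in the worst case. The lower bound holds for exact oracles and randomized methods, even if they need only output a point that has a small $\varepsilon$-subgradient. The second test takes $O\big((L/\delta)^2+(L/\delta)\ln\ln(\Delta/\varepsilon)\big)$ calls. Both upper bounds tolerate oracle errors bounded by any $\eta$, provided $2\eta$ is added to the initial gap. For small radii, we also determine the complexity of finding near-stationary and Goldstein-stationary points of convex functions, up to constant factors.

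**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction and main question

Consider the problem

$$\min f(u),\quad u\in\mathbb R^n, \tag{1.1}$$

where $f$ is convex, bounded below and $L$-Lipschitz for the Euclidean norm. As in the work of de Oliveira, Sagastizábal and Lemaréchal [8], an oracle called at $u$ returns $f_u$ and $g_u$ such that

$$f_u=f(u)-\eta_u,\qquad f(\cdot)\ge f_u+\langle g_u,\cdot-u\rangle-\eta^g_u,\qquad \eta_u,\eta_u^g\le\eta. \tag{1.2}$$

The oracle is *exact* if $\eta=0$. No minimizer is assumed to exist. Methods are given $L$ and a number

$$\Delta\ge f(0)-\inf f+2\eta. \tag{1.3}$$

A bundle method maintains a center $\hat u$ and an aggregate linearization, with slope $\hat g$ and gap $\hat e$ at the center. Two stopping tests are available:

$$\text{the } e\text{-test:}\qquad \hat e\le\varepsilon\quad\text{and}\quad|\hat g|\le\delta, \tag{1.4}$$

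$$\text{the } \phi\text{-test:}\qquad \phi:=\hat e+\langle\hat g,\hat u\rangle\le\varepsilon\quad\text{and}\quad|\hat g|\le\delta. \tag{1.5}$$

The first is the classical one. The theory in [8] is built on the second, attributed there to Kiwiel [14]. It is observed in [8, Sect. 4.2.2] that the corresponding asymptotic conditions agree when the centers are bounded. We ask how many oracle calls each test requires at fixed tolerances.

Throughout, $0<\varepsilon\le\Delta/16$, $0<\delta\le L$ and $J:=\ln(\Delta/\varepsilon)$. The answer has three parts.

- The $e$-test can be passed in $84(L/\delta)^2J^2$ calls, with any oracle (1.2) (Theorem 3.3).
- If $\delta\le L/2200$ and the dimension is large, no method does better by more than a constant factor, even with randomization and an exact oracle (Theorem 5.2). This is the main result.
- The $\phi$-test can be passed in $O\big((L/\delta)^2+(L/\delta)\ln J\big)$ calls (Theorem 6.2). When $\ln J\le L/\delta$, this order is optimal for deterministic methods in large dimension.

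Without growth conditions, efficiency estimates for proximal bundle methods [9,13,18] are polynomial in $1/\varepsilon$ and involve the distance to a minimizer. The results closest to ours concern approximate stationarity, which is the $e$-test up to a change of tolerances. Allen-Zhu's recursive regularization [1] gives bounds of order $\delta^{-2}$ times a *cubed* logarithm for smooth stochastic problems, and Davis and Drusvyatskiy [7] carried it over to Lipschitz functions. Foster et al. [11] used stochastic noise to show that *one* logarithm is necessary in the smooth case.

For exact oracles and Goldstein points of radius $r$ of convex functions, Kornowski and Shamir [16] proved separate lower bounds of order $\delta^{-2}$ and $\sqrt{\ln(1/r)}$, and an upper bound $\tilde O(r^{-2/3}\delta^{-2})$. See also [10] for constrained problems and [15] for nonconvex ones. To our knowledge, no upper or lower bound with a squared logarithm has been published for these convex problems. The $\phi$-test is related to minimization with an unknown distance to the solution, for which Carmon and Hinder [5,6] pay a multiplicative double logarithm in the number of calls.

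Section 2 defines certificates and interprets the tests. Section 3 gives the method for the $e$-test. Section 4 studies a potential that combines the proximal master programs for all stepsizes, and Sect. 5 uses it to prove the lower bound. The $\phi$-test is treated in Sect. 6, and other criteria in Sect. 7.

## 2 Certificates and their meaning

Calls at $u_1,u_2,\dots$ produce linearizations $f_j^L(\cdot):=f_{u_j}+\langle g_{u_j},\cdot-u_j\rangle$. A *certificate* consists of one of the points $u_j$, denoted $\hat u$, and a convex combination $a(\cdot)$ of the linearizations. It defines

$$\hat g:=\nabla a,\qquad \hat e:=f_{\hat u}-a(\hat u),\qquad \phi:=f_{\hat u}-a(0).$$

A method *passes* a test when it exhibits a certificate satisfying it. By (1.2), for all $u$,

$$f(u)+2\eta\ \ge\ f(\hat u)-\hat e+\langle\hat g,u-\hat u\rangle\ =\ f(\hat u)-\phi+\langle\hat g,u\rangle .$$

In particular, with an exact oracle the $e$-test implies $\hat g\in\partial_\varepsilon f(\hat u)$.

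*Example 2.1 (Lagrangian relaxation)* Let $f(u)=\max_{x\in X}\{\langle c,x\rangle+\langle u,Bx-b\rangle\}$, with $X$ convex and compact, and let the oracle compute exact maximizers. An aggregate linearization corresponds to a point $\hat x\in X$, and $\hat g=B\hat x-b$ is its constraint violation. The inequality $\phi\le\varepsilon$ says that $\langle c,\hat x\rangle$ is at least the dual bound $f(\hat u)$ minus $\varepsilon$; see [8, Remark 4.4]. The inequality $\hat e\le\varepsilon$ says that $\hat x$ maximizes the Lagrangian at the prices $\hat u$ to within $\varepsilon$. □

Sections 3 and 6 use only two properties of the oracle:

$$|g_{u_j}|\le L\qquad\text{and}\qquad f_i^L(0)-f_{u_j}\le\Delta\qquad\text{for all }i,j. \tag{2.1}$$

The first holds because an affine minorant of an $L$-Lipschitz function on $\mathbb R^n$ has slope of norm at most $L$. The second follows from $f_i^L(0)\le f(0)+\eta$ and $f_{u_j}\ge\inf f-\eta$.

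We also need a standard consequence of the separation theorem. For a finite convex function $q$,

$$q(\cdot)\ge c-\delta|\cdot-x|\ \Longrightarrow\ \text{some affine }A\le q\text{ has }A(x)\ge c\text{ and }|\nabla A|\le\delta. \tag{2.2}$$

## 3 Passing the classical test

The method below keeps a triple $(z,\ell,a)$, made of an averaged point, an averaged oracle value and an aggregate linearization. We write $\hat g=\nabla a$ and $\bar e:=\ell-a(z)$. Averaging both points and subgradients is familiar from [3,21], and the geometric decrease of the stepsize parallels the growing regularization in [1].

**Algorithm 3.1** (Averaged center, shrinking stepsize) Set
$$T=\lceil 24L^2/\delta^2\rceil,\qquad \tau=\frac{\delta^2}{40L^2J},\qquad t=\frac{24\Delta}{\delta^2}.$$

STEP 1. Make $T$ calls, at $u_1=0$ and $u_{j+1}=u_j-(\Delta/L^2)g_{u_j}$. Set $z=0$, $\ell=f_{u_1}$ and $a=\frac1T\sum_{j\le T}f^L_j$.

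STEP 2. If $\bar e\le\varepsilon$, stop. Return $a$ and a point $\hat u=u_j$ minimizing $f_{u_j}-a(u_j)$ over all calls made.

STEP 3. Call the oracle at $u=z-t\hat g$, obtaining the linearization $f^L$. Replace $(z,\ell,a)$ by $(1-\tau)(z,\ell,a)+\tau(u,f_u,f^L)$ and $t$ by $(1-\tau)t$. Go to Step 2. □

The analysis rests on an identity in the spirit of the transportation formula [2]. It holds whatever the oracle returns.

**Lemma 3.2** (Effect of one call) *Step 3 increases $\Psi:=|\hat g|^2+2\bar e/t$ by exactly $\tau^2|g_u-\hat g|^2$.*

*Proof* Put $d=g_u-\hat g$, and mark updated objects with $+$. Since $a$ and $f^L$ are affine,
$$a^+(z^+)=(1-\tau)a(z)+\tau f_u-\tau(1-\tau)\langle d,u-z\rangle .$$
Hence $\bar e^+=(1-\tau)(\bar e-\tau t\langle d,\hat g\rangle)$, that is, $2\bar e^+/t^+=2\bar e/t-2\tau\langle d,\hat g\rangle$. Adding $|\hat g^+|^2=|\hat g|^2+2\tau\langle d,\hat g\rangle+\tau^2|d|^2$ gives the result. □

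**Theorem 3.3** (Upper bound for the $e$-test) *Under (1.2) and (1.3), Algorithm 3.1 passes the $e$-test after at most $84(L/\delta)^2J^2$ calls.*

*Proof* Let $\bar f$ be the mean of the oracle values in Step 1. By (2.1) and the formula for $u_j$,
$$-\Delta\le\bar f-a(0)=\frac1T\sum_j\langle g_{u_j},u_j\rangle=\frac{\Delta}{2TL^2}\Big(\sum_j|g_{u_j}|^2-T^2|\hat g|^2\Big)\le\frac\Delta2\Big(1-\frac{T|\hat g|^2}{L^2}\Big).$$
Thus $|\hat g|^2\le3L^2/T\le\delta^2/8$. Also $\ell=f_1^L(0)\le\bar f+\Delta$, so $\bar e\le3\Delta/2$. Step 1 therefore ends with $\Psi\le\delta^2/4$.

Let $K=\lceil2J/\tau\rceil$, so that $\tau K\le 5J/2$. By Lemma 3.2, during the first $K$ executions of Step 3,
$$\Psi\le\delta^2/4+4L^2\tau^2K\le\delta^2/2 .$$
After $K$ executions we would have $\bar e\le t\Psi/2\le6\Delta\exp(-2J)\le\varepsilon$. So the algorithm stops within $T+K\le84(L/\delta)^2J^2$ calls.

If Step 3 is never executed, then $|\hat g|\le\delta$. Otherwise $\bar e>0$ just before its last execution, so at that moment $|\hat g|^2\le\Psi\le\delta^2/2$. The last update moves $\hat g$ by at most $2\tau L\le\delta/20$, and again $|\hat g|\le\delta$.

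Finally, $(z,\ell)$ is a convex combination of the pairs $(u_j,f_{u_j})$. Hence $\bar e$ is the same combination of the numbers $f_{u_j}-a(u_j)$, and $\hat e\le\bar e\le\varepsilon$. □

No noise attenuation is needed here, because a negative gap ends the run.

## 4 Main ingredients of the hard function

In the classical construction of Nemirovski and Yudin [20], each call reveals one affine piece in a new orthogonal direction. After about $(L/\delta)^2$ calls, a method can move to a point where the known pieces tie and pass the $e$-test there. To prevent this, every aggregate with a small slope must be exceeded by some later piece. Later pieces must also be low enough to leave earlier answers unchanged. The potential introduced next determines how high they may be.

### 4.1 A potential over all stepsizes

Fix $\lambda>0$. For a finite convex function $h$ on $\mathbb R^k$, a center $v$, a level $\ell$ and $s>0$, set

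$$M_sh(v):=\min_x\Big\{h(x)+\frac{s}{4\lambda}|x-v|^2\Big\},\qquad P_h(v,\ell):=\int_0^\infty\exp\big(-s[\ell-M_sh(v)]\big)\,ds. \tag{4.1}$$

The minimization is the proximal master program with stepsize $2\lambda/s$. When $h$, $v$ and $\ell$ are understood, $x_s$ denotes its solution and
$$E(s):=s[\ell-M_sh(v)].$$

**Lemma 4.1** (A bounded potential forces a gap) *Suppose $P_h(v,\ell)<\infty$.*

*(i) We have $\ell\ge h(v)$, and $E$ is nonnegative, nondecreasing and concave.*

*(ii) Every affine $A\le h$ satisfies $\ell-A(v)\ge\exp(-\lambda|\nabla A|^2)/P_h(v,\ell)$.*

*Proof* Since $M_sh(v)\to h(v)$ as $s\to\infty$, the integral diverges if $\ell<h(v)$. By Fenchel duality,
$$E(s)=\min_g\big\{\lambda|g|^2+s[\ell+h^*(g)-\langle g,v\rangle]\big\}.$$
The bracket is at least $\ell-h(v)\ge0$, which proves (i). For (ii), insert $M_sh(v)\ge A(v)-\lambda|\nabla A|^2/s$ into (4.1) and integrate. □

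### 4.2 Moving the center to a proximal point

The next estimate provides a level slightly above $h(x_s)$ whose potential is no larger than that of $(v,\ell)$. Its first assertion shows that the required margin is of order $1/s$ on average.

**Lemma 4.2** (Margin at proximal points) *Suppose $P_h(v,\ell)<\infty$, and define*
$$I(s):=\frac32\int_0^1\sigma^{1/2}e^{E(s)-E(\sigma s)}\,d\sigma\ \ge1,\qquad \Gamma(s):=16\big(5+\ln I(s)\big).$$
*Then*

*(i) $\int_0^\infty e^{-E(s)}I(s)\,ds=3P_h(v,\ell)$;*

*(ii) $P_h\big(x_s,\,h(x_s)+\Gamma(s)/s\big)\le P_h(v,\ell)$ for every $s>0$.*

*Proof* Item (i) follows from Tonelli's theorem, because $\int_0^\infty e^{-E(\sigma s)}ds=P_h(v,\ell)/\sigma$.

For (ii), fix $s$ and write $I=I(s)$, $\Gamma=\Gamma(s)$, $\kappa=s/(4\lambda)$, $\ell'=h(x_s)+\Gamma/s$ and
$$D(\sigma):=E(s)-E(\sigma s),\qquad 0<\sigma\le1 .$$

We first compare the master programs centered at $x_s$ and at $v$. Strong convexity gives

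$$\kappa|x-x_s|^2\le h(x)+\kappa|x-v|^2-M_sh(v)\quad\text{for all }x. \tag{4.2}$$

Taking $x=v$ yields $\kappa|v-x_s|^2\le E(s)/s$. Since $\ell-h(x_s)=E(s)/s+\kappa|v-x_s|^2$, it follows that

$$\ell'\ge\ell+\big(\Gamma-2E(s)\big)/s. \tag{4.3}$$

Let $\rho>0$ and $\sigma=\rho/(1+\rho)$. Multiply (4.2) by $\rho$, add $h(x)$ to both sides and minimize over $x$:
$$M_{\rho s}h(x_s)\le(1+\rho)M_{\sigma s}h(v)-\rho M_sh(v).$$
Together with (4.3), this gives
$$\begin{aligned}\rho s\,[\ell'-M_{\rho s}h(x_s)]&\ge\rho\Gamma-2\rho E(s)+(1+\rho)^2E(\sigma s)-\rho^2E(s)\\&=E(s)+\rho\Gamma-(1+\rho)^2D(\sigma).\end{aligned}$$
Since $d\rho=(1+\rho)^2d\sigma$, we obtain
$$P_h(x_s,\ell')\le se^{-E(s)}\int_0^1e^{D(\sigma)}\chi(\sigma)\,d\sigma,\qquad \chi(\sigma):=(1+\rho)^2e^{\rho(2+\rho)D(\sigma)-\rho\Gamma}.$$
Restricting the integral in (4.1) to $(0,s)$ gives $P_h(v,\ell)\ge se^{-E(s)}\int_0^1e^{D(\sigma)}d\sigma$. It therefore suffices to prove

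$$\int_0^1e^{D(\sigma)}\big(\chi(\sigma)-1\big)\,d\sigma\le0. \tag{4.4}$$

By Lemma 4.1(i), $D$ is convex and nonincreasing, with $D(1)=0$. Monotonicity and the definition of $I$ imply

$$1\le e^{D(\sigma)}\le I\sigma^{-3/2}. \tag{4.5}$$

By convexity, $D(\sigma)/(1-\sigma)$ is nonincreasing. Hence
$$(2+\rho)D(\sigma)\le\frac{2D(\sigma)}{1-\sigma}\le4D(\sigma/2)\le4\ln I+6\ln(2/\sigma).$$
Put $\sigma_0=(400I)^{-2}$. Using $(1+\rho)^2\le e^{2\rho}$ and $2+6\ln2+12\ln400<80$, we find
$$\chi(\sigma)\le(\sigma_0/\sigma)^{6\rho}.$$

Thus $\chi\le1$ on $[\sigma_0,1)$ and $\chi\le1/2$ on $[1/2,1)$. By (4.5), the interval $[\sigma_0,1)$ contributes at most $-1/4$ to (4.4).

On $(0,\sigma_0)$ we have $6\rho\ln(\sigma_0/\sigma)\le12\sigma\ln(\sigma_0/\sigma)\le1$, so $\chi(\sigma)-1\le24\sigma\ln(\sigma_0/\sigma)$. By (4.5), this interval contributes at most
$$24I\int_0^{\sigma_0}\sigma^{-1/2}\ln(\sigma_0/\sigma)\,d\sigma=96I\sqrt{\sigma_0}=0.24 .$$
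This proves (4.4). □

### 4.3 Adding one variable

A piece in a new orthogonal direction increases the potential by a factor of only $1+O(1/\lambda)$. From now on, $C_0:=10^5$.

**Lemma 4.3** (Growth of the potential) *Let $\Theta\ge1$ and $\beta\ge e^{-\lambda/2048}$. Let $h$ and $H$ be finite convex functions on $\mathbb R^k$ such that $H(x)\le\ell$ whenever $P_h(x,\ell)\le\Theta$. Define*
$$h^+(x,\xi):=\max\{h(x),\,H(x)+\xi-\beta\}\quad\text{on }\mathbb R^k\times\mathbb R .$$
*Then $P_h(v,\ell)\le\Theta$ implies $P_{h^+}((v,0),\ell)\le\Theta e^{C_0/\lambda}$.*

*Proof* Fix $s$ and put $E^+(s)=s[\ell-M_sh^+(v,0)]$. Let $1-\tau$ and $\tau\in[0,1]$ be optimal multipliers of the two branches in the program defining $M_sh^+(v,0)$. Minimizing its Lagrangian over $\xi$ gives
$$M_sh^+(v,0)=\min_x\Big\{(1-\tau)h(x)+\tau H(x)+\frac s{4\lambda}|x-v|^2\Big\}-\tau\beta-\frac{\lambda\tau^2}s .$$
By Lemma 4.2(ii) and the hypothesis on $H$, we have $H(x_s)\le h(x_s)+\Gamma(s)/s$. We also have $h(v)\le\ell$ and $H(v)\le\ell$. The choices $x=x_s$ and $x=v$ therefore give, respectively,

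$$E^+(s)\ge E(s)-\big(\tau\Gamma(s)-\lambda\tau^2\big)\qquad\text{and}\qquad E^+(s)\ge s\tau\beta+\lambda\tau^2. \tag{4.6}$$

If $\tau\le1/32$, then $\tau\Gamma-\lambda\tau^2\le\min\{\Gamma^2/(4\lambda),\Gamma/32\}$. Using $e^b\le1+be^b$ for $b\ge0$, and $\Gamma^2\le(64/e)^2e^{\Gamma/32}$, we get
$$e^{\tau\Gamma-\lambda\tau^2}\le1+\frac{\Gamma^2}{4\lambda}e^{\Gamma/32}\le1+\frac{1024e^3}{\lambda}I(s).$$
If $\tau>1/32$, we use the second inequality in (4.6). In both cases,
$$e^{-E^+(s)}\le e^{-E(s)}\Big(1+\frac{1024e^3}\lambda I(s)\Big)+e^{-\lambda/1024}e^{-s\beta/32}.$$
Integrate and apply Lemma 4.2(i):
$$P_{h^+}((v,0),\ell)\le\Theta\Big(1+\frac{62000}\lambda\Big)+32e^{-\lambda/2048}.$$
The last term is at most $25000/\lambda$, and $\Theta\ge1$. The result follows. □

## 5 Lower bound analysis

### 5.1 The chain of functions

Fix $\omega\ge e^{-\lambda/2048}$. Start from $h_0:=0$ on $\mathbb R^0$ and define recursively

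$$\begin{aligned}
\mathcal L_k&:=\{(x,\ell)\in\mathbb R^k\times\mathbb R:\ P_{h_k}(x,\ell)\le e^{kC_0/\lambda}\},\\
\mathcal A_k&:=\{A\text{ affine on }\mathbb R^k:\ |\nabla A|\le1,\ A(x)\le\ell\text{ for all }(x,\ell)\in\mathcal L_k\},\\
H_k&:=\sup\{A:\ A\in\mathcal A_k\},\\
h_{k+1}(x,\xi)&:=\max\{h_k(x),\ H_k(x)+\xi-(k+1)\omega\}.
\end{aligned}$$

In this section, subscripts on $x$ denote coordinates.

**Proposition 5.1** (Properties of the chain) *Let $1\le k\le m$ and $x\in\mathbb R^m$.*

*(i) The function $h_k$ is convex, nonnegative and $\sqrt2$-Lipschitz, with $h_k(0)\le1$.*

*(ii) If $|(x_k,\dots,x_m)|<\omega/3$, then $h_m(x)=h_k(x_1,\dots,x_k)$.*

*(iii) If $|x_m|<\omega/3$, then every affine $A\le h_m$ with $|\nabla A|\le1$ satisfies*
$$h_m(x)-A(x)\ge\exp\big(-\lambda|\nabla A|^2-C_0m/\lambda\big)-(m+1)\omega .$$

*Proof* We have $P_{h_0}(0,1)=1$, so $(0,1)\in\mathcal L_0$. Suppose $h_k$ has the properties in (i) and $(0,1)\in\mathcal L_k$. Then $0\in\mathcal A_k$ by Lemma 4.1(i), and $H_k(0)\le1$. Hence $H_k$ is finite, convex and $1$-Lipschitz, and $h_{k+1}$ has the properties in (i). Lemma 4.3 gives

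$$(v,\ell)\in\mathcal L_k\ \Longrightarrow\ ((v,0),\ell)\in\mathcal L_{k+1}. \tag{5.1}$$

This completes the induction and proves (i). By (5.1), the restriction to $\mathbb R^k\times\{0\}$ of a member of $\mathcal A_{k+1}$ belongs to $\mathcal A_k$. Therefore

$$H_{k+1}(v,0)\le H_k(v)\quad\text{for all }k\ge0\text{ and }v\in\mathbb R^k. \tag{5.2}$$

Write $h_m=\max\{0,b_1,\dots,b_m\}$, where $b_j(x)=H_{j-1}(x_1,\dots,x_{j-1})+x_j-j\omega$. Under the hypothesis of (ii), let $j>k$. The Lipschitz property and (5.2) give
$$H_{j-1}(x_1,\dots,x_{j-1})\le H_{k-1}(x_1,\dots,x_{k-1})+\omega/3 .$$
Since also $x_j\le x_k+2\omega/3$, we obtain $b_j(x)\le b_k(x)$. This proves (ii).

For (iii), let $\psi$ be the exponential in the statement and $x'=(x_1,\dots,x_{m-1})$. Lemma 4.1(ii) shows that $A+\psi\in\mathcal A_m$. By (5.2),
$$H_{m-1}(x')\ge A(x',0)+\psi\ge A(x)+\psi-\omega/3 .$$
Hence $h_m(x)\ge b_m(x)\ge A(x)+\psi-(m+1)\omega$. □

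Balancing the two terms in the exponent of (iii) gives an exponent proportional to $|\nabla A|\sqrt m$. This is the source of the squared logarithm.

### 5.2 General lower bound

It remains to hide the coordinates by a rotation. The technique is standard [4,20,23], but we give the details because trial points are not assumed bounded.

**Theorem 5.2** (Lower bound for small $\varepsilon$-subgradients) *Let $\varepsilon\le\Delta/16$, $\delta\le L/2200$ and $c_0=4\cdot10^{-9}$. Consider a method that makes at most $N$ calls and then outputs a point $\hat u\in\mathbb R^n$, where*
$$N+1\le c_0\,(L/\delta)^2\ln^2(\Delta/\varepsilon).$$
*The oracle returns the exact value and the subgradient of least norm.*

*(i) If the method is deterministic and $n\ge2(N+1)$, there is a coercive $L$-Lipschitz convex $f$, with $f(0)-\min f\le\Delta$, such that $\partial_\varepsilon f(\hat u)$ contains no vector of norm at most $\delta$.*

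*(ii) If the method is randomized and $n$ exceeds a fixed polynomial in $L/\delta$ and $\Delta/\varepsilon$, there is such an $f$ for which the same conclusion holds with probability at least $1/2$.*

*In particular, whenever this conclusion holds, no certificate with center $\hat u$ passes the $e$-test.*

*Proof* By scaling variables and values, assume $L=2$ and $\Delta=1$. Then $\varepsilon=e^{-J}\le1/16$ and $\delta\le1/1100$. Set
$$m=N+1,\qquad\lambda=\frac J{144\delta^2},\qquad\omega=\frac\varepsilon{m+1},\qquad R=\frac2\delta .$$
The hypotheses give

$$\lambda\ge8192J,\qquad\lambda(6\delta)^2=J/4,\qquad C_0m/\lambda\le J/4. \tag{5.3}$$

Moreover, $m+1\le\lambda J/(2C_0)\le e^{\lambda/4096+J}$. Hence $\omega\ge e^{-2J-\lambda/4096}\ge e^{-\lambda/2048}$, and Proposition 5.1 applies.

For orthonormal vectors $w_1,\dots,w_m\in\mathbb R^n$, define
$$f^{(k)}(u):=\max\big\{h_k(\langle w_1,u\rangle,\dots,\langle w_k,u\rangle),\ 2|u|-R\big\},\qquad f:=f^{(m)} .$$
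The function $f$ is convex, coercive, nonnegative and $2$-Lipschitz, with $f(0)\le1$.

*The last direction stays hidden.* We may assume that the method makes exactly $N$ calls. Simulate it, answering the $k$th call, made at $u_k$, with the function $f^{(k)}$. Denote the output by $u_m$. Each $u_k$ depends only on $w_1,\dots,w_{k-1}$ and on the random choices of the method. Consider the event

$$\text{for each }k\le m:\qquad|u_k|>2R+2\quad\text{or}\quad\sum_{j\ge k}\langle w_j,u_k\rangle^2<\omega^2/9. \tag{5.4}$$

On this event, $f=f^{(k)}$ near $u_k$. Indeed, under the first alternative both functions equal $2|\cdot|-R$ there, by Proposition 5.1(i). Under the second, Proposition 5.1(ii) applies. So the simulation is the actual run on $f$, and $\hat u=u_m$.

For a deterministic method, choose $w_k$ orthogonal to $u_1,\dots,u_k,w_1,\dots,w_{k-1}$. This is possible when $n\ge2m$, and it ensures (5.4).

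For a randomized method, draw the orthonormal family uniformly. Condition on $w_1,\dots,w_{k-1}$ and on the method's random choices. Each $w_j$ with $j\ge k$ is then uniform on the unit sphere of a subspace of dimension $n-k+1$, so $\langle w_j,u_k\rangle^2$ has mean at most $|u_k|^2/(n-m)$. By Markov's inequality and a union bound, (5.4) fails with probability at most
$$\frac{9m^2(2R+2)^2}{\omega^2(n-m)} .$$
This is at most $1/2$ for $n$ as in (ii). Hence, for some fixed family, (5.4) holds with probability at least $1/2$.

*The output has no small $\varepsilon$-subgradient.* Assume (5.4), and suppose $g\in\partial_\varepsilon f(\hat u)$ with $|g|\le\delta$. The affine function $B:=f(\hat u)-\varepsilon+\langle g,\cdot-\hat u\rangle$ minorizes $f$. From $B(0)\le1$ we get $2|\hat u|-R\le1+\varepsilon+\delta|\hat u|$, so $|\hat u|\le R$. Let $W$ have columns $w_j$ and put $x=W^\top\hat u$. By (5.4), $|x_m|<\omega/3$.

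By the convex theorem of the alternative [22, Theorem 21.1], some $\theta\in[0,1]$ satisfies

$$B(u)\le(1-\theta)h_m(W^\top u)+\theta(2|u|-R)\quad\text{for all }u. \tag{5.5}$$

At $u=0$ this gives $-\varepsilon-\delta R\le1-\theta R$, whence $\theta\le2\delta$. Now take $u=\hat u+W(y-x)$ in (5.5). Since $2|u|-R\le f(\hat u)+2|y-x|$ and $f(\hat u)\ge h_m(x)$,
$$(1-\theta)\big[h_m(y)-h_m(x)\big]\ge-\varepsilon-5\delta|y-x|\quad\text{for all }y\in\mathbb R^m.$$
By (2.2), $h_m$ has an affine minorant $A$ with $|\nabla A|\le6\delta$ and $h_m(x)-A(x)\le2\varepsilon$. But Proposition 5.1(iii) and (5.3) give
$$h_m(x)-A(x)\ge e^{-J/2}-\varepsilon=\sqrt\varepsilon-\varepsilon\ge3\varepsilon,$$
a contradiction. □

*Remark 5.3 (On the constants)* Theorems 3.3 and 5.2 determine the order of the complexity jointly in $\varepsilon$ and $\delta$. Their constants are far apart, and we have not tried to optimize them. □

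## 6 Passing the test at the origin

For the $\phi$-test the reference point is fixed, and the remaining difficulty is to find the right radius around it. We combine projections, as in level methods [17], with a weighted median over the radii, in the spirit of noisy binary search [12]. As with the accuracy certificates of [19], we work with
$$q(x):=\max_j\langle g_{u_j},x-u_j\rangle,$$
taken to be $-\infty$ before the first call.

Let $\gamma=\delta/(2L)$ and $S=\lceil\log_2(\Delta/\varepsilon)\rceil$. For $i=0,\dots,S$, put
$$r_i:=2^{i+1}\varepsilon/\delta,\qquad X_i:=\{x:\ |x|\le r_i,\ q(x)\le-\delta r_i/2\}.$$

**Algorithm 6.1** (Elimination of radii)

STEP 1. If all the sets $X_i$ are empty, stop.

STEP 2. For each nonempty $X_i$, let $x_i$ be its point of least norm and set $\pi_i=\exp\big(-|x_i|^2/(\gamma r_i^2)\big)$. Empty sets have weight zero and are omitted from all sums. Put $\Pi=\sum_i\pi_i$, and choose $p$ such that both $\sum_{i\le p}\pi_i$ and $\sum_{i\ge p}\pi_i$ are at least $\Pi/2$.

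STEP 3. Call the oracle at the point $u$ determined by $\sum_{i\ge p}(\pi_i/r_i)(x_i-u)=0$. Update $q$ and go to Step 1. □

**Theorem 6.2** (Upper bound for the $\phi$-test) *Under (1.2) and (1.3), Algorithm 6.1 stops after at most*
$$1+64(L/\delta)^2+32(L/\delta)(1+\ln J)$$
*calls, and these calls provide a certificate passing the $\phi$-test. If $\ln J\le L/\delta$, the bound is at most $129(L/\delta)^2$.*

*Proof* We first show that each call multiplies $\Pi$ by at most $1-\gamma/16$. For nonempty $X_i$, put
$$\xi_i:=\gamma+\frac{\langle g_u,x_i-u\rangle}{Lr_i},\qquad\text{so that}\qquad\sum_{i\ge p}\pi_i(\xi_i-\gamma)=0 .$$
If $X_i$ remains nonempty, its new point of least norm satisfies $\langle g_u,x_i^+-u\rangle\le-\gamma Lr_i$. Hence $|x_i^+-x_i|\ge r_i\xi_i$. The projection inequality $|x_i^+|^2\ge|x_i|^2+|x_i^+-x_i|^2$ then gives

$$\pi_i^+\le\pi_i\exp\big(-\max\{\xi_i,0\}^2/\gamma\big). \tag{6.1}$$

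This also holds if $X_i$ becomes empty.

Suppose $\xi_i>3$ for some $i\ge p$. Then $\langle g_u,x-u\rangle>0$ whenever $|x|\le r_i$. All of $X_0,\dots,X_p$ become empty, and $\Pi^+\le\Pi/2$.

Otherwise, use the inequality
$$1-\exp\big(-\max\{\xi,0\}^2/\gamma\big)\ge(\xi-\gamma/2)/4\qquad\text{for }\xi\le3 .$$
It is trivial for $\xi\le\gamma/2$. For $\gamma/2\le\xi\le3$, it follows from $\xi^2/\gamma\ge\xi/2$ and $1-e^{-\xi/2}\ge\xi/4$. With (6.1), it yields
$$\Pi-\Pi^+\ge\frac14\sum_{i\ge p}\pi_i(\xi_i-\gamma/2)\ge\frac{\gamma\Pi}{16}.$$

Initially $\Pi=S+1\le eJ$, and $\Pi\ge e^{-1/\gamma}$ as long as some $X_i$ is nonempty. The bound on the number of calls follows.

Now suppose all the $X_i$ are empty. If $|x|\le r_0$, then $q(x)>-\varepsilon$. If $r_{i-1}<|x|\le r_i$, then $q(x)>-\delta r_i/2\ge-\delta|x|$. If $|x|>r_S$, put $\theta=r_S/|x|$. Since $q(0)\le\Delta$ by (2.1), convexity gives
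$$-\delta r_S/2<q(\theta x)\le\Delta+\theta q(x).$$
As $\Delta\le\delta r_S/2$, again $q(x)\ge-\delta|x|$.

Thus $q\ge-\varepsilon-\delta|\cdot|$ everywhere. By (2.2) and linear programming duality, there are convex weights $\nu_j$ with
$$\Big|\sum_j\nu_jg_{u_j}\Big|\le\delta\qquad\text{and}\qquad\sum_j\nu_j\langle g_{u_j},u_j\rangle\le\varepsilon .$$
Take $a=\sum_j\nu_jf_j^L$, and let $\hat u$ have the least oracle value. Then $\phi\le\sum_j\nu_j\big(f_{u_j}-f_j^L(0)\big)\le\varepsilon$. □

*Remark 6.3 (The leading term is necessary)* The classical argument of [20] applies to any deterministic method making $N$ calls in dimension $n\ge2N$. Take
$$f(u)=\max\Big\{0,\ \Delta+L\max_{j\le N}\langle w_j,u\rangle\Big\},$$
with $w_j$ a unit vector orthogonal to $u_1,\dots,u_j,w_1,\dots,w_{j-1}$. The $j$th call can be answered exactly with a subgradient $Lw_i$, $i\le j$. Every aggregate then has $|\hat g|\ge L/\sqrt N$, so the $\phi$-test requires $N\ge(L/\delta)^2$. We do not claim that the term in $\ln J$ is optimal. □

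## 7 Other stopping criteria

In this section, $f$ ranges over the $L$-Lipschitz convex functions with $f(0)-\inf f\le\Delta$, and the dimension is unrestricted.

### 7.1 Model decrease

Proximal bundle methods often stop when the model decrease $\hat e+t_k|\hat g|^2$ is small, and their stepsizes are usually kept above some $t>0$; see [8, (4.5) and (6.3)].

**Corollary 7.1** (Cost of a small model decrease) *Let the oracle be exact and let $\varepsilon\le\min\{\Delta/16,\ tL^2/2200^2\}$. The optimal worst-case number of calls for a certificate with $\hat e+t|\hat g|^2\le\varepsilon$ is*
$$\Theta\Big(\frac{tL^2}{\varepsilon}\,\ln^2\frac\Delta\varepsilon\Big).$$

*Proof* Apply Theorem 3.3 with tolerances $\varepsilon/2$ and $\sqrt{\varepsilon/(2t)}$. Conversely, $\hat e\ge0$ for an exact oracle, so such a certificate passes the $e$-test with tolerances $\varepsilon$ and $\sqrt{\varepsilon/t}$. Theorem 5.2 applies. □

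The lower bound covers every descent rule, every bundle size and every stepsize policy with $t_k\ge t$.

### 7.2 Approximate stationarity and sampling oracles

A point is *$(r,\delta)$-near-stationary* if some point within distance $r$ has a subgradient of norm at most $\delta$. It is *$(r,\delta)$-Goldstein-stationary* if some convex combination of subgradients at points within distance $r$ has norm at most $\delta$. The first property implies the second.

We also allow *unbiased* oracles. These return a random $g_u$ with $\mathbb Eg_u\in\partial f(u)$ and $\mathbb E|g_u|^2\le L^2$, conditionally on the past.

**Corollary 7.2** (Convex stationarity) *Let $\delta\le L/2200$ and $0<r\le\Delta\delta/L^2$, and put $Z:=(L/\delta)^2\ln^2\big(\Delta/(r\delta)\big)$.*

*(i) A method that finds an $(r,\delta)$-Goldstein-stationary point with probability at least $2/3$ for every $f$ needs a budget of at least $c_0Z/9-1$ calls, even with an exact oracle.*

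*(ii) With an unbiased oracle, $O(Z)$ calls suffice to find an $(r,\delta)$-near-stationary point with probability at least $2/3$. With an exact oracle, the method is deterministic and always succeeds.*

*Proof* Every subgradient at a point within distance $r$ of $u$ lies in the convex set $\partial_\varepsilon f(u)$, where $\varepsilon=2Lr$. The hypotheses give $\Delta/\varepsilon\ge1100$ and $\Delta/(r\delta)\le(\Delta/\varepsilon)^3$. So (i) follows from Theorem 5.2.

For (ii), set
$$K=\Big\lceil\log_2\frac{6\Delta}{r\delta}\Big\rceil,\qquad T=\Big\lceil\frac{96KL^2}{\delta^2}\Big\rceil,\qquad t_j=2^{-j}\,\frac{6\Delta}{\delta^2},\qquad z_0=0 .$$
At stage $j=0,\dots,K-1$, make $T$ calls along
$$y_1=z_j,\qquad y_{k+1}=z_j-\frac{t_j}k\sum_{i\le k}g_{y_i},$$
and put $z_{j+1}=y_{T+1}$. The total number of calls is $KT=O(Z)$.

Let $p_j$ be the proximal point of $z_j$ with stepsize $t_j$, and let $G_j=(z_j-p_j)/t_j\in\partial f(p_j)$. Then
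$$k(y_{k+1}-p_j)=(k-1)(y_k-p_j)-t_j(g_{y_k}-G_j).$$
Square and take expectations. The cross term is nonpositive because $\partial f$ is monotone. Summing over $k$ gives $\mathbb E|z_{j+1}-p_j|^2\le4t_j^2L^2/T$.

Put $d=(z_{j+1}-p_j)/t_{j+1}$. Monotonicity between $p_j$ and $p_{j+1}$ reads $\langle G_{j+1}-G_j,\,d-G_{j+1}\rangle\ge0$. Hence
$$|G_{j+1}|^2-|G_j|^2\le2\langle G_{j+1}-G_j,d\rangle-|G_{j+1}-G_j|^2\le|d|^2 .$$
Since $t_0|G_0|^2\le f(0)-f(p_0)\le\Delta$, we conclude that
$$\mathbb E|G_K|^2\le\frac{\delta^2}6+\frac{16KL^2}T\le\frac{\delta^2}3 .$$
So $|G_K|\le\delta$ with probability at least $2/3$, and always if the oracle is exact. In that case $|z_K-p_K|\le t_K\delta\le r$, and $z_K$ is $(r,\delta)$-near-stationary. □

In the stated range, this closes the gap between the convex bounds of [16]. It also lowers the cubed logarithm of [7] to a square, which is optimal.

## References

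1. Allen-Zhu, Z.: How to make the gradients small stochastically. arXiv:1801.02982 (2018)
2. Burachik, R.S., Sagastizábal, C., Svaiter, B.F.: ε-Enlargements of maximal monotone operators: theory and applications. In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 25–43. Kluwer (1999)
3. Burns, M.X., Liang, J.: Accuracy certificates for convex optimization at accelerated rates via primal-dual averaging. arXiv:2604.18321 (2026)
4. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
5. Carmon, Y., Hinder, O.: Making SGD parameter-free. In: Conference on Learning Theory (2022)
6. Carmon, Y., Hinder, O.: The price of adaptivity in stochastic convex optimization. In: Conference on Learning Theory (2024). arXiv:2402.10898
7. Davis, D., Drusvyatskiy, D.: Complexity of finding near-stationary points of convex functions stochastically. arXiv:1802.08556 (2018)
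8. de Oliveira, W., Sagastizábal, C., Lemaréchal, C.: Convex proximal bundle methods in depth: a unified analysis for inexact oracles. Math. Program. **148**, 241–277 (2014)
9. Díaz, M., Grimmer, B.: Optimal convergence rates for the proximal bundle method. SIAM J. Optim. **33**(2), 424–454 (2023)
10. Ding, Y., Yuan, Y.: Deterministic oracle complexity for Goldstein stationarity in nonsmooth nonconvex optimization with constraints. arXiv:2611.06739 (2026)
11. Foster, D.J., Sekhari, A., Shamir, O., Srebro, N., Sridharan, K., Woodworth, B.: The complexity of making the gradient small in stochastic convex optimization. In: Conference on Learning Theory (2019)
12. Karp, R.M., Kleinberg, R.: Noisy binary search and its applications. In: ACM–SIAM Symposium on Discrete Algorithms (2007)
13. Kiwiel, K.C.: Efficiency of proximal bundle methods. J. Optim. Theory Appl. **104**, 589–603 (2000)
14. Kiwiel, K.C.: A proximal bundle method with approximate subgradient linearizations. SIAM J. Optim. **16**(4), 1007–1023 (2006)
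15. Kornowski, G.: The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780 (2026)
16. Kornowski, G., Shamir, O.: On the complexity of finding small subgradients in nonsmooth optimization. arXiv:2209.10346 (2022)
17. Lemaréchal, C., Nemirovskii, A., Nesterov, Y.: New variants of bundle methods. Math. Program. **69**, 111–147 (1995)
18. Liang, J., Monteiro, R.D.C.: A proximal bundle variant with optimal iteration-complexity for a large range of prox stepsizes. SIAM J. Optim. **31**(4), 2955–2986 (2021)
19. Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. **35**(1), 52–78 (2010)
20. Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
21. Nesterov, Y., Shikhman, V.: Quasi-monotone subgradient methods for nonsmooth convex minimization. J. Optim. Theory Appl. **165**, 917–940 (2015)
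22. Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
23. Woodworth, B., Srebro, N.: Lower bound for randomized first order convex optimization. arXiv:1709.03594 (2017)
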